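# MINIMAX ESTIMATION OF SPARSE LOADING SPACES FOR HIGH DIMENSIONAL TIME SERIES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the sparse factor model of Wu, Dou and Zhang (2026), which allows polynomial tails, polynomial $\alpha$-mixing and arbitrary cross-sectional correlation in the noise. A polynomial-time estimator of the loading space is shown to attain the minimax rate when the dimension $p$ grows as any power of the sample size $n$. It adapts to sparsity and factor strength, and its rate involves no condition number. For factors uncorrelated with lagged noise, it improves the known bound by the factor $p^{1/2-\delta}(\lambda_1/\lambda_r)^{1/2}$, where $\delta$ is the sparse index. For factors of nearly full strength on their support, we also find the minimax exponent in superpolynomial dimension. Under the mixing rate $k^{-a}$, the risk jumps from a negative power of $n$ to a constant at $\log p=a(\log n)^2/(4\log 2)$.

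*Key words and phrases:* $\alpha$-mixing, Column pivoting, High dimensional time series, Minimax rate, Sparse factor model.

## 1. Introduction

In large panels of time series, a latent factor often acts on only a small group of components. Such a factor is easy to interpret, but ordinary eigenanalysis can lose it in the noise of the other components. This affects both the covariance approach of Bai and Ng (2002) and the autocovariance approach of Lam et al. (2011).

Wu et al. (2026) add sparsity to the second approach. They assume that the $r$ orthonormal columns of the loading matrix $\Theta$ have $L_1$ norms of order $p^\delta$, with $0\le\delta\le1/2$. Their main result, Theorem 2, states that the exact solution of a nonconvex constrained eigenproblem satisfies

$$\|\widehat\Theta\widehat\Theta^T-\Theta\Theta^T\|_F^2=O_p\left(\frac{\sqrt{\lambda_1}\,p^\delta}{\lambda_r}\sqrt{\frac{p\log p}{n}}\right).\tag{1.1}$$

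Here $\lambda_1,\dots,\lambda_r$ are the nonzero eigenvalues of the matrix $\mathbf M$ defined in Section 2. When $\lambda_i\asymp p^{2\delta}$, the bound is $\sqrt{p\log p/n}$, which is uninformative for $p\ge n$ however sparse the loadings are.

This paper determines the best possible rate. There are three results.

First, an estimator computable in $O(np^2)$ operations has a bound at least as good as (1.1) for every polynomial $p$. If the factors are uncorrelated with lagged noise, the bound is

$$O_p\left(\frac{p^{2\delta}}{\sqrt{\lambda_r}}\sqrt{\frac{\log p}{n}}\right).\tag{1.2}$$

In the example above, $\sqrt{p\log p/n}$ thus becomes $\sqrt{p^{2\delta}\log p/n}$. The same estimator handles $L_q$ sparsity for all $0\le q\le1$, unequal sparse indices and repeated eigenvalues.

Second, a lower bound matches the rate up to constants in the sparse regime.

Third, we identify how large $p$ can be. Beyond polynomial dimension, the rate is governed by the $p$ entries of a loading vector. Consistency, however, is governed by the search through $p^2$ lead–lag pairs. The mismatch produces a jump in the minimax exponent. To prove it, we construct a mixing panel from a random linear code, in which unrelated series coincide by a birthday effect.

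Several other papers treat sparse loadings. Uematsu and Yamagata (2023) work with weakly cross-correlated noise. In the autocovariance framework, Guo et al. (2021) combine thresholding with sparse PCA under light tails. Liu and Wang (2025) penalize the distance to the estimator of Lam et al. (2011), assuming exact sparsity, factors of comparable strength and independent sub-Gaussian noise. Minimax theory for sparse PCA with independent observations is due to Vu and Lei (2013) and Cai et al. (2013).

We also need entrywise estimates of autocovariances. Under polynomial mixing, Chang et al. (2018) use a Fuk–Nagaev inequality and a union bound, which limits $p$ to a particular power of $n$. Xu et al. (2026) allow exponential dimension under geometrically decaying functional dependence. Lovas and Tukora (2026) give deviation bounds for the median of means under polynomial $\alpha$-mixing. We prove the simultaneous bound required here in Lemma 1.

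Section 2 describes the model and the estimator, Section 3 states the theory, and Section 4 discusses what remains open. All proofs are in the Supplementary Materials that follow.

We write $\|v\|_q^q=\sum_i|v_i|^q$, read as the number of nonzero entries when $q=0$. The largest absolute entry of a vector or matrix is $\|\cdot\|_\infty$, and $\mathcal M(\Theta)$ is the column space of $\Theta$. The loss is $\mathcal L=\|\widehat\Theta\widehat\Theta^T-\Theta\Theta^T\|_F^2$. Intervals consist of integers, and limits are taken as $n,p\to\infty$. The letters $c,C$ denote positive constants that depend only on fixed parameters.

## 2. Model and Estimation

### 2.1 The sparse factor model

We observe

$$\mathbf y_t=\Theta\mathbf x_t+\epsilon_t,\qquad t=1,\dots,n,$$

where $\Theta=(\theta_1,\dots,\theta_r)$ is $p\times r$ with $\Theta^T\Theta=\mathbf I_r$. As in (1.1), $r$ is fixed and known. Put $\Sigma_y(k)=\mathrm{Cov}(\mathbf y_{t+k},\mathbf y_t)$ and $\Sigma_{x\epsilon}(k)=\mathrm{Cov}(\mathbf x_{t+k},\epsilon_t)$. For a fixed $k_0\ge1$, let

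$$G=(\Sigma_y(1),\dots,\Sigma_y(k_0)),\qquad \mathbf M=GG^T .$$

**Condition 1.** *(factor and noise) The process $(\mathbf x_t,\epsilon_t)$ is weakly stationary, $\epsilon_t$ is serially uncorrelated, and $\mathrm{Cov}(\mathbf x_t,\epsilon_{t+k})=0$ for $k\ge1$.*

**Condition 2.** *(loading) For a fixed $q\in[0,1]$, $\|\theta_i\|_q^q\le s_i^{1-q/2}$, where $s_1+\dots+s_r\le s$.*

**Condition 3.** *(signal) Every unit vector $u\in\mathcal M(\Theta)$ satisfies $\|G^Tu\|_\infty\ge\mu>0$.*

By Condition 1, the columns of $G$ lie in $\mathcal M(\Theta)$. The sparsity assumption of Wu et al. (2026) is the case $q=1$, $s\asymp p^{2\delta}$. Both $s$ and $\mu$ may vary with $n$. Condition 3 holds for some $\mu$ whenever $\lambda_r>0$, so it only fixes a measure of strength.

### 2.2 Estimating the autocovariances

For $b>0$, define

$$c_b=\frac{b}{2\log2},\qquad m_b(d)=\exp\left[\left\{(\log n)^2-c_b^{-1}\log d\right\}_+^{1/2}\right].$$

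The quantity $m_b(d)$ serves as an effective sample size for $d$ simultaneous estimates. It is of order $n$ when $d\le n^C$.

Let $a$ be the mixing exponent in Condition 5 below. Fix $b\in(0,a)$ and a positive integer $D$ with $aD/(D+3)>b$. Put $B=2^{D+1}+1$, and let $J$ be the smallest odd integer with $2^J\ge\min(n^a,p^6)$.

The *$k$-split* of an interval $I$ consists of the odd-numbered blocks among its first $2k$ consecutive blocks of length $\lfloor|I|/(2k)\rfloor$. For a scalar series, define $T_m(I)$ recursively.

- If $|I|\le m$, it is the median of the $J$ sample means over the $J$-split of $I$.
- If $|I|>m$, it is the median of the $B$ values of $T_m$ over the $B$-split of $I$.

Taking $I=[1,n-k_0]$, we estimate the $(i,j)$ entry of $\Sigma_y(k)$ by

$$T_m(y_{i,t+k}y_{j,t})-T_m(y_{i,t})\,T_m(y_{j,t}).$$

The resulting estimate of $G$ is denoted by $\widehat G_m$.

### 2.3 Recovering the loading space

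Let $S(x,\tau)=\mathrm{sgn}(x)(|x|-\tau)_+$, applied entrywise.

**Algorithm 1** Thresholded pivoting

**Input:** a matrix with $p$ rows, the number $r$ and a threshold $\tau$.

For $h=1,\dots,r$, set $\tau_h=2^{h-1}\tau$ and do the following.

1. Choose a current column $f_h$ that maximizes $\|S(f,\tau_h)\|_2$.
2. Set $v_h=S(f_h,\tau_h)/\|S(f_h,\tau_h)\|_2$.
3. Replace every column $f$ by $f-(v_h^Tf/v_h^Tf_h)f_h$.

**Output:** an orthonormal basis $\widehat\Theta$ of the span of $v_1,\dots,v_r$. If a step is undefined or these vectors are dependent, return any orthonormal $p\times r$ matrix.

Our estimator applies Algorithm 1 to $\widehat G_m$, with $m=m_b(p^2)$ and $\tau=C_0\sqrt{J/m}$.

**Remark 1.** *(i) The tuning depends on the constants in Conditions 4 and 5, but not on $q$, $s$, $\mu$ or the eigenvalues.*

*(ii) The statistic $T_m$ combines the median of means (Nemirovsky and Yudin, 1983) with the remedian (Rousseeuw and Bassett, 1990). Algorithm 1 combines column pivoting (Businger and Golub, 1965) with soft thresholding (Donoho and Johnstone, 1994). Its pivot rule keeps every multiplier in step 3 within $[-1,1]$. This is why $\lambda_1/\lambda_r$ does not enter the rate.*

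## 3. Asymptotic theory

Two further conditions control tails and dependence. Their constants are fixed.

**Condition 4.** *For some $\nu>2$ and $K\ge4$, $\sup_{i,t}E|y_{i,t}|^{2\nu}\le K^{2\nu}$.*

**Condition 5.** *For some $A\ge1$ and $a>\nu/(\nu-2)$,*

$$\alpha(k)=\sup_t\sup_{E_1,E_2}|P(E_1\cap E_2)-P(E_1)P(E_2)|\le Ak^{-a},$$

*where $E_1\in\sigma(\mathbf y_u:u\le t)$ and $E_2\in\sigma(\mathbf y_u:u\ge t+k)$.*

These follow from Conditions 5 and 6 of Wu et al. (2026). Those authors assume tail exponent $2(l+\tau_0)$ and $a=(l-1)(l+\tau_0)/\tau_0$, with $l>2$ and $\tau_0>0$. Then $a>(l+\tau_0)/(l+\tau_0-2)$, so any $\nu$ slightly below $l+\tau_0$ works.

Let $\mathcal P$ be the class of models satisfying Conditions 1–5.

**Theorem 1.** *Suppose that $m=m_b(p^2)\ge n^c$ for some $c>0$, and that $C_0$ is a sufficiently large constant. With probability tending to one, uniformly over $\mathcal P$,*

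$$\mathcal L\le C\left\{\frac{s\log(p\wedge n)}{m\mu^2}\right\}^{1-q/2}.$$

*In particular, if $p\le n^{C_1}$ for any fixed $C_1$, then with probability tending to one,*

$$\mathcal L\le C\left(\frac{s\log p}{n\mu^2}\right)^{1-q/2}.$$

To compare this with (1.1), put $\Gamma_k=\Theta^T\Sigma_y(k)\Theta$ and let $\lambda_*$ be the smallest eigenvalue of $\sum_{k=1}^{k_0}\Gamma_k\Gamma_k^T$.

**Corollary 1.** *Assume Conditions 1, 4 and 5, with $\lambda_r>0$, $\max_i\|\theta_i\|_1=O(p^\delta)$ and $p\le n^{C_1}$. Then*

$$\mathcal L=O_p\left(p^\delta\sqrt{\frac{\log p}{n}}\;\min\left\{\sqrt{\frac{p}{\lambda_r}},\ \frac{p^\delta}{\sqrt{\lambda_*}}\right\}\right).$$

*If $\Sigma_{x\epsilon}(k)=0$ for $1\le k\le k_0$, then $\lambda_*=\lambda_r$ and (1.2) holds.*

The first term of the minimum already improves (1.1) by the factor $\sqrt{\lambda_1/\lambda_r}$.

For optimality, define the minimax risk in probability,

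$$\mathcal R=\inf\Big\{x:\ \inf_{\widehat\Theta}\sup_{P\in\mathcal P}P(\mathcal L>x)\le1/4\Big\},$$

where randomized estimators are allowed. We assume that

$$s\ge r+3,\qquad \mu^2\le\frac{s}{2r(r+3)}.\tag{3.1}$$

This restricts only constants, since every model in $\mathcal P$ has $s\ge r$ and $\mu^2\le K^4s$.

**Theorem 2.** *Put $\zeta=\min\{1,\ s\log p/(n\mu^2)\}$. Assume (3.1), $p\le n^{C_1}$, and $s\zeta^{-q/2}\le p^{1-c}$ for some $c>0$. Then*

$$\mathcal R\asymp\zeta^{1-q/2}.$$

**Theorem 3.** *Assume (3.1), $\mu^2=s\,n^{-o(1)}$ and $\log s=o\{(\log n)^2\}$. Suppose that, for a fixed $\gamma>0$,*

$$\log p=\{\gamma+o(1)\}\frac{a(\log n)^2}{4\log2}.$$

*(i) If $\gamma<1$, then $\mathcal R=n^{-(1-q/2)\sqrt{1-\gamma/2}+o(1)}$.*

*(ii) If $\gamma>1$, then $\mathcal R\ge1/2$ for all large $n$.*

**Remark 2.** *(i) In Theorem 2, $s\zeta^{-q/2}$ is the effective number of nonzero loadings, so the last assumption describes the usual sparse regime.*

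*(ii) The lower bound in Theorem 2 uses bounded, strictly stationary, 1-dependent series with strongly cross-correlated noise. They satisfy $\Sigma_{x\epsilon}(k)=0$ for $k\ne0$ and $\lambda_1\asymp\lambda_r\asymp s\mu^2$. Hence (1.2) is also optimal as a function of $\lambda_r$ in this regime.*

*(iii) As $\gamma$ increases to one, the exponent in Theorem 3 tends to $(1-q/2)/\sqrt2$. Immediately beyond, no estimator is uniformly consistent. The estimator of Theorem 1 is consistent for every $\gamma<1$ if $b$ is close enough to $a$. The exact exponent is attained by a two-stage version, given in Section S4, which uses $s$.*

## 4. Conclusions and discussions

Under polynomial tails and polynomial mixing, the sparse loading space can be estimated at the minimax rate in every polynomial dimension. No nonconvex optimization is needed. For factors of nearly full strength on their support, consistency extends to $\log p\sim a(\log n)^2/(4\log2)$ and no further.

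Theorem 3 leaves open the boundary $\gamma=1$ and the exact exponent when $\mu^2/s$ is polynomially small. Its lower bounds use weakly stationary processes, as the model permits, and we have not proved them under strict stationarity. A data-driven choice of $C_0$ is also left for future work.

## Supplementary Materials

### S1. Simultaneous accuracy of the medians

Let $U,V$ be random vectors taking finitely many values, with $\|U\|_2^2\le M$ and $\|V\|_2^2\le M$. If the mixing coefficient between them is at most $\alpha$, then

$$|E(U^TV)-(EU)^T(EV)|\le8\alpha M.\tag{S.1}$$

This is a form of the Hilbert space covariance inequality of Dehling and Philipp (1982). To verify it, put $c_{uv}=P(U=u,V=v)-P(U=u)P(V=v)$. For all signs $\varepsilon_u,\varepsilon'_v$, we have $|\sum c_{uv}\varepsilon_u\varepsilon_v'|\le4\alpha$. Grothendieck's inequality (see Pisier, 2012) states that replacing the products of signs by inner products of vectors in the unit ball at most doubles such a bound.

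**Lemma 1.** *Assume Conditions 1, 4 and 5. Fix any $d\ge p$ of the series $y_{i,t}$ and $y_{i,t+k}y_{j,t}$, $1\le k\le k_0$. Suppose that $m\ge n^c$ and*

$$\log d\le\{c_b+o(1)\}\{(\log n)^2-(\log m)^2\}.$$

*With probability tending to one, $T_m$ estimates all $d$ means within $C\sqrt{J/m}$. This holds uniformly over the models and the choice of series.*

*Proof.* The selected series jointly have mixing coefficients at most $Ck^{-a}$, and their $\nu$th moments are bounded. Davydov's (1968) inequality,

$$|\mathrm{Cov}(X,Y)|\le8\alpha^{1-2/\nu}\|X\|_{L^\nu}\|Y\|_{L^\nu},$$

shows that a mean of $\ell$ consecutive terms has variance at most $\sigma^2/\ell$, for a constant $\sigma$.

Let $n_0<\dots<n_H=n-k_0$ be the interval lengths in the recursion. Then $n_0\le m$, $n_0\asymp m$, and $n_{h+1}\le2^{D+3}n_h$ for large $n$. The $B$ children of an interval at level $h+1$ are separated by gaps of length $n_h$. The mixing coefficient across such a gap is at most $\alpha_h=Cn_h^{-a}$.

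Put $\ell=\lfloor n_0/(2J)\rfloor$. Let $E(I)$ be the set of series for which the error of $T_m(I)$ exceeds $4\sigma/\sqrt\ell$. Choose $a'\in(a/2,a)$ and $\eta>0$ such that $a''=a'-2\eta$ satisfies $a''D/(D+3)>b$.

*Step 1: one series.* For an interval $I$ at level $h$, we claim that

$$P\{j\in E(I)\}\le\pi_h:=2^{-J}+n_h^{-a'}.\tag{S.2}$$

At level zero, each of the $J$ block means fails with probability at most $1/16$. Independent failure indicators would produce a majority of failures with probability at most $2^J16^{-J/2}=2^{-J}$.

Replace the actual indicators by independent copies, from last to first. Each replacement changes the majority probability by the covariance of an indicator with a $[0,1]$-valued function of earlier indicators. This covariance is at most $C\ell^{-a}$ in absolute value. Since $CJ\ell^{-a}\le n_0^{-a'}$, the claim holds at level zero.

Failure at level $h+1$ requires at least two failing children. Its probability is therefore at most $B^2(\pi_h^2+\alpha_h)\le\pi_{h+1}$ for large $n$.

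If $2^J<n^a$, then $d^2\le p^6\le2^J<n^a$. In that case $d\pi_H\to0$ and the lemma follows. We may thus assume $2^J\ge n^a$, so that $\pi_h\le2n_h^{-a'}$.

*Step 2: the number of failing series.* Put $M_0=d$ and $M_{h+1}=M_hn_h^{-Da''}$. We claim that at level $h$,

$$P\{|E(I)|>M_h\}\le n_h^{-\eta}.\tag{S.3}$$

This is trivial for $h=0$. Assume it at level $h$, and let $I$ have children $I_1,\dots,I_B$ at that level. Set $E_i=E(I_i)$ if $|E(I_i)|\le M_h$, and $E_i=\varnothing$ otherwise.

Outside an event of probability at most $B^2(n_h^{-2\eta}+\alpha_h)$, at most one set is altered. A failing median has at least $2^D+1$ failing children. Hence, outside that event,

$$E(I)\subset\bigcup_{|F|=2^D}E_F,\qquad E_F=\bigcap_{i\in F}E_i .$$

Put $\kappa=2^{-B}n_h^{-a''}$. For $|F|=2^k$, let $\Omega_F=\{|E_F|\le\kappa^kM_h\}$, which always holds if $k=0$. For $1\le k\le D$, divide $F$ into its earlier and later halves $F_-$ and $F_+$. Let $U$ be the indicator vector of $E_{F_-}$ multiplied by $1_{\Omega_{F_-}}$, and define $V$ from $F_+$ in the same way. By (S.1) and (S.2),

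$$E(U^TV)\le(\pi_h+8\alpha_h)\kappa^{k-1}M_h.$$

Markov's inequality gives $P\{(\Omega_{F_-}\cap\Omega_{F_+})\setminus\Omega_F\}\le Cn_h^{-2\eta}$.

There are at most $2^B$ sets $F$. Thus, except with probability $Cn_h^{-2\eta}\le n_{h+1}^{-\eta}$, we have $|E(I)|\le2^B\kappa^DM_h\le M_{h+1}$. This proves (S.3).

*Step 3: the top level.* Telescoping $(\log n_h)^2$ gives

$$\sum_{h<H}\log n_h\ge\{1-o(1)\}\frac{(\log n)^2-(\log m)^2}{2(D+3)\log2}.$$

The choice of $a''$ implies $M_H<1$ for large $n$. By (S.3), no series fails at the top level, with probability tending to one. ∎

### S2. Proofs of Theorem 1 and Corollary 1

For $g=\Theta x$, Condition 2 and subadditivity give $\|g\|_q^q\le\sum_i|x_i|^qs_i^{1-q/2}$. Two applications of Hölder's inequality then yield

$$\|g\|_q^q\le s^{1-q/2}\|g\|_2^q,\qquad\|g\|_1\le\sqrt s\,\|g\|_2,\qquad g\in\mathcal M(\Theta).\tag{S.4}$$

**Lemma 2.** *Assume Condition 2. Let $H$ have columns in $\mathcal M(\Theta)$, with $\|H^Tu\|_\infty\ge\mu$ for every unit $u\in\mathcal M(\Theta)$. If $\|\widehat H-H\|_\infty\le\tau$, then Algorithm 1 applied to $\widehat H$ satisfies $\mathcal L\le C(s\tau^2/\mu^2)^{1-q/2}$.*

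*Proof.* Put $\varepsilon=(4\tau_r\sqrt s/\mu)^{1-q/2}$. Since $\mathcal L\le2r$, we may assume $\varepsilon\le1/(6r)$.

We prove by induction that, at the start of round $h$, the $j$th column $f$ is orthogonal to $v_1,\dots,v_{h-1}$ and has the form

$$f=g+e,\qquad\|e\|_\infty\le\tau_h,\qquad g\in H_j+\mathrm{span}(g_1,\dots,g_{h-1}).\tag{S.5}$$

Here $H_j$ is the $j$th column of $H$, and $g_i\in\mathcal M(\Theta)$ is the corresponding part of the pivot $f_i$. The assertion holds for $h=1$.

Under (S.5), each entry of $S(f,\tau_h)$ lies between zero and the corresponding entry of $g$, and is within $2\tau_h$ of the latter. By (S.4),

$$\|S(f,\tau_h)-g\|_2^2\le(2\tau_h)^{2-q}\|g\|_q^q\le\varepsilon^2\|g\|_2^2\quad\text{if }\|g\|_2\ge\mu/2.\tag{S.6}$$

Take a unit vector in $\mathcal M(\Theta)$ orthogonal to $g_1,\dots,g_{h-1}$. Applying the assumption on $H$ to it shows that some column has $\|g\|_2\ge\mu$. The pivot rule and (S.6) therefore give $\|g_h\|_2\ge\|S(f_h,\tau_h)\|_2\ge\mu/2$. Consequently,

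$$\big\|v_h-g_h/\|g_h\|_2\big\|_2\le2\varepsilon,\qquad\|v_h\|_1\le2\sqrt s.\tag{S.7}$$

For every current column $f$,

$$|v_h^Tf|\le\|S(f,\tau_h)\|_2+\tau_h\|v_h\|_1\le\|S(f_h,\tau_h)\|_2+\tau_h\|v_h\|_1=v_h^Tf_h .$$

The multipliers are thus at most one in absolute value, and the error bound at most doubles. The update makes all columns orthogonal to $v_h$ and preserves the earlier orthogonality. This completes the induction.

For $i<h$, the identity $v_i^Tf_h=0$ gives $|v_i^Tg_h|/\|g_h\|_2\le4\sqrt s\,\tau_h/\mu\le\varepsilon$. Hence $|v_i^Tv_h|\le3\varepsilon$, and the Gram matrix of $v_1,\dots,v_r$ has smallest eigenvalue at least $1/2$. By (S.7),

$$\mathcal L=2\|(\mathbf I_p-\Theta\Theta^T)\widehat\Theta\|_F^2\le4\sum_h\|(\mathbf I_p-\Theta\Theta^T)v_h\|_2^2\le16r\varepsilon^2.\qquad∎$$

*Proof of Theorem 1.* Apply Lemma 1 with $d=p+k_0p^2$. Since the means are bounded, $\|\widehat G_m-G\|_\infty\le C_0\sqrt{J/m}$ with probability tending to one. Now use Lemma 2 and $J\le C\log(p\wedge n)$. ∎

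*Proof of Corollary 1.* For a unit vector $u\in\mathcal M(\Theta)$,

$$\lambda_r\le\|G^Tu\|_2^2\le k_0p\,\|G^Tu\|_\infty^2 .$$

By (S.4), $\|\Theta^Tz\|_2\le\sqrt s\,\|z\|_\infty$ for every $z$. Hence

$$\lambda_*\le\sum_k\|\Theta^T\Sigma_y(k)^Tu\|_2^2\le k_0s\,\|G^Tu\|_\infty^2 .$$

Apply Theorem 1 with $q=1$, $s=Cp^{2\delta}$ and $\mu^2=\max(\lambda_r/p,\lambda_*/s)/k_0$. If the lagged cross-covariances vanish, then $\Sigma_y(k)=\Theta\Gamma_k\Theta^T$, so $\lambda_*=\lambda_r$. ∎

### S3. Proof of Theorem 2

We begin with three facts used in all the lower bounds.

First, suppose that $P_1,\dots,P_N$ have densities $L_i$ with respect to $P_0$, and that $E_0L_i^2\le Q$. The average success probability of any rule for guessing $i$ is at most

$$N^{-1}E_0\max_iL_i\le\sqrt{Q/N}.\tag{S.8}$$

Second, let $\mathbf y_t$ be weakly stationary, with the columns of every $\Sigma_y(k)$, $k\ge1$, in $\mathcal M(\Theta)$. Then Condition 1 holds with $\mathbf x_t=\Theta^T\mathbf y_t$ and $\epsilon_t=(\mathbf I_p-\Theta\Theta^T)\mathbf y_t$.

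Third, call a process on $[1,n]$ *admissible* if, for all $t$ and $k\ge1$, the maximal correlation between its values on $[1,t]$ and on $[t+k,n]$ is at most $(2k)^{-a}$. We extend such a process to all times by concatenating independent copies. Maximal correlation dominates the $\alpha$-coefficient. For independent pairs of $\sigma$-fields, the maximal correlation of the joins is the supremum over the pairs (see Bradley, 2005, Section 5). Thus Condition 5 holds whenever $\mathbf y_t$ is a function of independent admissible processes at times $t-1,t$, or at times $t,t+1$.

Put $s_0=\lfloor s/(r+3)\rfloor$ and $\varrho=\mu\sqrt{r/s_0}$. By (3.1), $\varrho\le1$. Let $P_\beta$ be the law of $n$ independent signs with mean $\beta$.

**Lemma 3.** *Assume (3.1). Let $0<\vartheta\le1$ and $\beta=\vartheta\varrho$. Suppose that $P$ is an admissible law on $\{-1,1\}^n$ with zero means and $E_P(dP_\beta/dP)^2\le Q$. If $Qs\vartheta^{-q}=o(p)$, then $\mathcal R\ge\vartheta^{2-q}/8$ for large $n$.*

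*Proof.* Put $s_*=\lfloor s_0\vartheta^{-q}\rfloor$ and $N=\lfloor(p-rs_0)/s_*\rfloor$, so that $Q/N\to0$. Take disjoint coordinate sets $S_1,\dots,S_r$ of size $s_0$ and $T_1,\dots,T_N$ of size $s_*$.

Under hypothesis $i$, let $\xi_1,\dots,\xi_N$ be independent processes, where $\xi_i$ has law $P_\beta$ and the others have law $P$. Using further independent fair signs $z_t,z_t',z_t'',e_{j,t}$, define

$$u_t=z_t+z'_{t-1}+\sqrt\varrho\,(z''_t+z''_{t-1}),\qquad w_{j,t}=\xi_{j,t}(z_{t-1}+z'_t+\vartheta e_{j,t-1})+e_{j,t}.$$

Let every coordinate in $S_1$ equal $u_t$, and every coordinate in $T_j$ equal $w_{j,t}$. Fill each of $S_2,\dots,S_r$ in the same way with its own independent copy of $u$. Set the remaining coordinates to zero.

The resulting process is weakly stationary, is bounded by 4, and satisfies Condition 5. Direct calculation gives $\Sigma_y(k)=0$ for $k\ge2$, and

$$\Sigma_y(1)=\varrho\sum_{h=1}^rg_hg_h^T,\qquad g_1=1_{S_1}+\vartheta1_{T_i},\qquad g_h=1_{S_h}\quad(h\ge2).$$

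Take $\theta_h=g_h/\|g_h\|_2$. Condition 2 holds with $s_1=4s_0$ and $s_h=s_0$ for $h\ge2$. Condition 3 holds because $\|G^T\Theta x\|_\infty\ge\varrho\sqrt{s_0}\,\|x\|_\infty\ge\mu$ for unit $x$.

The squared Frobenius distance between the projections under two hypotheses is

$$2\left\{1-\Big(\frac{s_0}{s_0+s_*\vartheta^2}\Big)^2\right\}\ge\frac{s_*\vartheta^2}{s_0}\ge\frac{\vartheta^{2-q}}2 .$$

A loss below $\vartheta^{2-q}/8$ therefore identifies $i$. Apply (S.8) with the reference law under which all $\xi_j$ have law $P$. The average probability of identification tends to zero, even if all the underlying signs are revealed. ∎

*Proof of Theorem 2.* The upper bound follows from Theorem 1 and $\mathcal L\le2r$. For the lower bound, let $P$ be uniform and put

$$\vartheta^2=\min\{1,\ c\log p/(2n\varrho^2)\}\asymp\zeta,$$

with $c$ as in the theorem. Then $Q=(1+\beta^2)^n\le p^{c/2}$, and Lemma 3 applies. ∎

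### S4. Proof of Theorem 3(i)

*Upper bound.* We select $r$ columns using a coarse estimate and then estimate them again. To handle the reuse of the data, we select by the exponential mechanism of McSherry and Talwar (2007), in the spirit of Dwork et al. (2015).

Take $b\in(\gamma a,a)$, $m_1=m_b(p^2)$ and $m_2=m_b(p)$. By Lemma 1, for some $c>0$, the event $\Omega=\{\|\widehat G_{m_1}-G\|_\infty\le n^{-c}\}$ has probability tending to one.

Let $\|g\|_{(s)}$ be the Euclidean norm of the $\lceil s\rceil$ largest entries of $g$ in absolute value. The remaining entries have squared norm at most $\|g\|_1^2/(4s)$. By (S.4), $\|g\|_{(s)}\ge\|g\|_2/2$ on $\mathcal M(\Theta)$.

For a set $F$ of $r$ columns, put $\phi(G_F)=\min_{\|x\|_2=1}\|G_Fx\|_{(s)}$. This lies between $\sigma_r(G_F)/2$ and $\sigma_r(G_F)$, where $\sigma_r$ is the smallest singular value.

If $F$ maximizes $|\det(\Theta^TG_F)|$, Cramer's rule expresses every column of $G$ as a combination of those in $F$ with coefficients in $[-1,1]$. Condition 3 then gives $\|G_F^Tu\|_1\ge\mu$ for all unit $u\in\mathcal M(\Theta)$. Hence $\max_F\phi(G_F)\ge\mu/(2\sqrt r)$.

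Put $\Delta=\sqrt{2rs}\,n^{-c}$. On $\Omega$, we have $|\phi(\widehat G_{m_1,F})-\phi(G_F)|\le\Delta$ for all $F$. Draw $\widehat F$ with probability proportional to $\exp\{\phi(\widehat G_{m_1,F})/\Delta\}$. On $\Omega$, the conditional probability of drawing $F$ is at most $e^2\varpi(F)$, where $\varpi$ is the nonrandom distribution proportional to $\exp\{\phi(G_F)/\Delta\}$. This has two consequences.

- There are at most $(k_0p)^r$ sets, and $\Delta\log p=o(\mu)$. Thus $\phi(G_{\widehat F})\ge\mu/(4\sqrt r)$ with probability tending to one.
- Each fixed $F$ involves $(r+1)p$ series. By Lemma 1, $\|\widehat G_{m_2,F}-G_F\|_\infty\le C_0\sqrt{J/m_2}$ with probability tending to one, uniformly in $F$. Averaging the failure probabilities against $e^2\varpi$ shows that the same holds for $\widehat F$.

Apply Algorithm 1 to $\widehat G_{m_2,\widehat F}$ with $\tau=C_0\sqrt{J/m_2}$. Lemma 2, with $\mu/(4r)$ in place of $\mu$, gives $\mathcal L\le n^{o(1)}m_2^{-(1-q/2)}$. Since $m_2=n^{\sqrt{1-\gamma a/(2b)}+o(1)}$, letting $b\uparrow a$ proves the upper bound.

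*Lower bound.* We need a centred process that occasionally imitates a biased one.

**Lemma 4.** *Fix $b>a$. Let $m$ be an integer with $n^c\le m\le n$, and let $0<\beta\le m^{-1/2}$. For large $n$, there is an admissible law $P$ on $\{-1,1\}^n$ with zero means such that*

$$dP_\beta/dP\le2n^{2a+3}\exp[c_b\{(\log n)^2-(\log m)^2\}].$$

*Proof.* For $x\ge m$, put $w(x)=n^{-2a-3}\exp[-c_b\{(\log x)^2-(\log m)^2\}]$. A *mark* is a pair $(I,\varsigma)$, where $I\subset\mathbb Z$ is an interval of length at least $m$ meeting $[1,n]$, and $\varsigma=\pm1$. Give it probability $w(|I|)/2$. For large $n$, $w(x)\le n^{-2a-3}(m/x)^3$, so the marks have total probability $W\le Cn^{-2a-1}$. With the remaining probability, choose no mark.

Given the mark, draw independent signs with means $\varsigma\beta1\{t\in I\}$. Without a mark, draw fair signs. The resulting law $P$ has zero means and satisfies $P\ge w(n)P_\beta/2$. It remains to prove admissibility.

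Let $f$ and $g$ be functions of the signs on $[1,t]$ and $[t+k,n]$, each with variance one under $P$. Centre them under the uniform law, with expectation $E_0$. Since $1\ge(1-W)\{E_0f^2+(E_Pf)^2\}$, we have $E_0f^2\le2$ and $E_Pf^2\le3$. The same holds for $g$.

Let $\bar f,\bar g$ be the conditional means given the mark. Then $\mathrm{Cov}(f,g)=\mathrm{Cov}(\bar f,\bar g)$, and $E|\bar f|,E|\bar g|\le\sqrt{3W}$. The product $\bar f\bar g$ vanishes unless

$$I=[t-u+1,\ t+k+v-1]\quad\text{for some }u,v\ge1.$$

If $u<m$, then $\bar f^2\le(1+\beta^2)^mE_0f^2\le2e$, and likewise for $\bar g$ if $v<m$. These marks and the product of the means contribute $O(\sqrt W)=o(n^{-a})$ to the covariance.

For $u\ge m$, the value $\bar f=\bar f(u,\varsigma)$ is shared by all marks with sign $\varsigma$, left endpoint $t-u+1$ and length at least $u$. Writing $\bar w(u)=\sum_{x\ge u}w(x)$, we obtain

$$\tfrac12\sum_{\varsigma}\sum_{u\ge m}\bar w(u)\bar f(u,\varsigma)^2\le3,$$

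and similarly for $\bar g$. By the Cauchy–Schwarz inequality, the remaining contribution is at most

$$3\left\{\sum_{u,v\ge m}\frac{w(u+v+k-1)^2}{\bar w(u)\bar w(v)}\right\}^{1/2}.\tag{S.9}$$

Summing over $u\le x\le u+u/\log u$ gives $\bar w(u)\ge c\,w(u)u/\log u$. For $x=u+v+k-1$, concavity of $(\log x)^2$ on $[e,\infty)$ gives

$$\frac{w(x)^2}{w(u)w(v)}\le\exp\left[-2c_b\{(\log x)^2-(\log(x/2))^2\}\right]=2^bx^{-2b}\le2^bk^{-2a}(uv)^{a-b}.$$

Thus (S.9) is at most $Ck^{-a}\sum_{u\ge m}u^{a-b-1}\log u=o(1)\,k^{-a}$. ∎

Fix $\kappa\in(\sqrt{1-\gamma/2},1)$, and choose $b>a$ with $b(1-\kappa^2)<a\gamma/2$. Take $m=\lceil n^\kappa\rceil$ and $\vartheta=m^{-1/2}$. The bound $Q$ on the density in Lemma 4 also bounds its second moment, and it satisfies $Qs\vartheta^{-q}=o(p)$. Lemma 3 gives $\mathcal R\ge m^{-(1-q/2)}/8$. Letting $\kappa\downarrow\sqrt{1-\gamma/2}$ completes the proof of part (i). ∎

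### S5. Proof of Theorem 3(ii)

We construct a panel whose series have few possible paths but are jointly mixing, however many series there are. The parity checks below are in the minimal-span form used in trellis theory (Kschischang and Sorokine, 1995). The idea of producing a long, weakly dependent sequence from $O\{(\log n)^2\}$ bits was suggested by the generator of Nisan (1992), although the construction is different.

**Lemma 5.** *For large $n$, there is a random linear subspace $\mathcal C\subset\mathbb F_2^n$ with the following properties.*

*(a) Its cardinality $Q$ is nonrandom, and $\log Q\le\{c_a+o(1)\}(\log n)^2$.*

*(b) No coordinate vanishes identically on $\mathcal C$.*

*(c) For every $N$, if $\eta_1,\dots,\eta_N$ are conditionally independent and uniform on $\mathcal C$, then $t\mapsto(\eta_{1,t},\dots,\eta_{N,t})$ is admissible.*

*Proof. Step 1: construction.* For $i\ge0$, put $\Delta_i=\lceil ai+\sqrt{\log n}\rceil$. A positive integer $u$ has *type* $i$ if it is an odd multiple of $2^i$. In that case set $\pi(u)=u+2^{i+1}\Delta_i$. The map $\pi$ preserves types and is injective.

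For each $u\ge1$, the *check* $h_u$ is a binary vector supported on $[u,\pi(u)]$. It equals one at both endpoints. All interior entries of all checks are independent fair bits.

Let $\mathcal D$ be the span of the checks, and let $\mathcal D_I$ be the span of those contained in the interval $I$. The checks have distinct left endpoints and distinct right endpoints. The first and last nonzero positions of a sum of checks are therefore its extreme endpoints. It follows that $\mathcal D_I$ consists exactly of the elements of $\mathcal D$ supported in $I$, and that $\mathcal D$ contains no vector with a single nonzero entry.

Let $\mathcal C$ be the annihilator of $\mathcal D_{[1,n]}$ in $\mathbb F_2^n$. Then (b) holds. The restriction of $\mathcal C$ to $I\subset[1,n]$ is the annihilator of $\mathcal D_I$, and has dimension

$$d(I)=\#\{u\in I:\pi(u)\notin I\}=\sum_i\min\{n_i(I),\Delta_i\},$$

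where $n_i(I)$ counts the points of type $i$ in $I$. In particular,

$$d([1,n])\le\sum_{i\le\log_2n}\Delta_i=\{a/2+o(1)\}(\log_2n)^2,$$

which proves (a).

*Step 2: growth of the dimension.* The function $\psi(x)=\sum_i\min(x2^{-i-1},\Delta_i)$ is increasing and concave. For $x=|I|$, let $i_0$ be the first index with $x2^{-i_0-1}<\Delta_{i_0}$. Then

$$d(I)=\sum_{i<i_0}\Delta_i+\#\{u\in I:2^{i_0}\mid u\},\qquad\psi(x)=\sum_{i<i_0}\Delta_i+x2^{-i_0}.$$

Hence $|d(I)-\psi(|I|)|\le1$.

If $I$ contains a check, then $x>2\Delta_0$ and $i_0\ge1$. With $\Delta_{-1}=0$,

$$\psi(x)-\psi(x/2)=\sum_{i\ge0}\left\{\min(x2^{-i-1},\Delta_i)-\min(x2^{-i-1},\Delta_{i-1})\right\}\ge\Delta_{i_0-1}.$$

Also $2^{i_0+1}>x/\Delta_{i_0}\ge x/(C\log n)$. By concavity, any two disjoint subintervals $I_1,I_2$ of such an $I$ satisfy

$$2^{\{d(I_1)+d(I_2)\}/2-d(I)}\le C(\log n)^a\,2^{-\sqrt{\log n}}\,|I|^{-a}.\tag{S.10}$$

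*Step 3: relations between past and future.* Put $t'=t+k$, $I_-=[1,t]$ and $I_+=[t',n]$. Condition on the $\sigma$-field $\mathcal G$ generated by the checks contained in $I_-$ or in $I_+$. Call the other checks *free*. Let $V_\pm=\mathbb F_2^{I_\pm}/\mathcal D_{I_\pm}$.

Represent a nonzero class $v\in V_-$ by a vector whose first nonzero position $L$ is as large as possible. Then $\pi(L)>t$. Represent a nonzero class $v'\in V_+$ by a vector whose last nonzero position $R$ is as small as possible. Then $R$ is not the right endpoint of a check contained in $I_+$. We claim that

$$\Pi(v,v'):=P(v+v'\in\mathcal D\mid\mathcal G)\le2^{1-d([L,R])}.\tag{S.11}$$

Start with $w=v$. For $x=L,\dots,t'-1$ in turn, add $h_x$ to $w$ if $w_x=1$. Reveal the entries of the free checks at position $x$ only when step $x$ is reached. Given the earlier steps, the bit $w_x$ examined at step $x$ is either certainly one or fair:

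- At $x=L$, it is one.
- For $L<x\le t$, it is fair, because $x$ is interior to the free check $h_L$.
- For $x>t$, let $R^*$ be the largest right endpoint among the checks already used. By induction, $R^*\ge x$. If $R^*>x$, the check ending at $R^*$ is free and makes $w_x$ fair. If $R^*=x$, then $w_x=1$, and adding $h_x$ increases $R^*$.

Suppose that $v+v'\in\mathcal D$. It is then a sum of checks contained in $[L,R]$. By triangularity, the checks used above are exactly those in this sum that start before $t'$. So $w_x=0$ at every $x\in[L,t'-1]$ with $\pi(x)>R$. There are $d([L,R])-d([t',R])$ such positions, and each requirement has conditional probability at most $1/2$.

In addition, the final vector $w$ must satisfy $w+v'\in\mathcal D_{I_+}$. Its last nonzero position is the final value of $R^*$, and its entries on $[t',R^*-1]$ are conditionally independent fair bits. Neither $R^*$ nor $R$ is the right endpoint of a check contained in $I_+$, so we must have $R^*=R$. In that case, the conditional probability that $w+v'\in\mathcal D_{I_+}$ is $2^{-d([t',R-1])}=2^{1-d([t',R])}$. Multiplying the two bounds proves (S.11).

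Define the weights $\omega(v)=2^{-d([L,t])/2}$ and $\omega'(v')=2^{-d([t',R])/2}$. There are at most $d([1,n])=O\{(\log n)^2\}$ possible values of $R$, and each corresponds to at most $2^{d([t',R])}$ classes. The analogous counts hold for $L$. Moreover, $\Pi(v,v')=0$ unless $[L,R]$ contains a check. Hence (S.10) and (S.11) give

$$\sum_{v'\ne0}\Pi(v,v')\omega'(v')\le\Lambda\,\omega(v),\qquad\sum_{v\ne0}\Pi(v,v')\omega(v)\le\Lambda\,\omega'(v'),\tag{S.12}$$

where $\Lambda=C(\log n)^{a+2}2^{-\sqrt{\log n}}k^{-a}$. For large $n$, $\Lambda\le(2k)^{-a}$.

*Step 4: any number of series.* Given $\mathcal G$, the restrictions of $\eta_1,\dots,\eta_N$ to $I_-$ are independent and uniform on the annihilator of $\mathcal D_{I_-}$. The characters $\prod_i(-1)^{\langle v_i,\eta_i\rangle}$, indexed by $\mathbf v\in V_-^N$, therefore form an orthonormal basis for functions of the past. The same holds for the future. The conditional covariance of two nonconstant characters is

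$$\Pi_N(\mathbf v,\mathbf v')=P(v_i+v_i'\in\mathcal D\text{ for all }i\mid\mathcal G).$$

Put $\omega(\mathbf v)=\min\{\omega(v_i):v_i\ne0\}$, attained at $i_*$, and define $\omega'(\mathbf v')$ likewise. For a fixed realization of the checks, each class $v$ has at most one partner $v'$ with $v+v'\in\mathcal D$, and a nonzero class can only have a nonzero partner. Therefore

$$\sum_{\mathbf v'\ne0}\Pi_N(\mathbf v,\mathbf v')\omega'(\mathbf v')\le\sum_{v'\ne0}\Pi(v_{i_*},v')\omega'(v')\le\Lambda\,\omega(\mathbf v).$$

The transposed inequality follows in the same way. By Schur's test, a nonnegative matrix satisfying these two inequalities has operator norm at most $\Lambda$. The conditional maximal correlation is thus at most $\Lambda$, whatever $N$ is.

Finally, let $f$ and $g$ be functions of the past and the future. Their conditional means given $\mathcal G$ depend on disjoint sets of checks, so they are independent. Hence

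$$|\mathrm{Cov}(f,g)|=|E\,\mathrm{Cov}(f,g\mid\mathcal G)|\le\Lambda\sqrt{\mathrm{Var}(f)\,\mathrm{Var}(g)},$$

which proves (c). ∎

*Proof of Theorem 3(ii).* Use Lemma 5 with length $n+1$, and put $N=\lfloor(p-rs_0)/(s_0+1)\rfloor$. Since $\gamma>1$, we have $Q/N^2\to0$.

Under a reference law $P_0$, draw $\eta_1,\dots,\eta_N,\eta'_1,\dots,\eta'_N$ conditionally independently and uniformly from $\mathcal C$. Under hypothesis $(i,j)$, replace $\eta'_i$ by $\eta_j$. With independent fair signs $z_t$, form $\mathbf y_t$ from:

- the $N$ leading series $z_{t+1}(-1)^{\eta_{h,t+1}}$, placed in coordinates $h=1,\dots,N$;
- the $N$ lagging series $z_t(-1)^{\eta'_{h,t}}$, each repeated on a set $T_h$ of $s_0$ coordinates;
- the blocks $S_2,\dots,S_r$ from the proof of Lemma 3, with $\varrho=1$;
- zeros in the remaining coordinates.

By Lemma 5(b), signs from conditionally independent codewords are uncorrelated at any given time. The signs $z_t$ remove all products involving different time indices. Under hypothesis $(i,j)$, the process is therefore weakly stationary, with $\Sigma_y(k)=0$ for $k\ge2$ and

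$$\Sigma_y(1)=1_{T_i}1_{\{j\}}^T+\sum_{h=2}^r1_{S_h}1_{S_h}^T .$$

The loading space is spanned by $1_{T_i},1_{S_2},\dots,1_{S_r}$. Conditions 1–4 hold, since the signal in Condition 3 is at least $\sqrt{s_0/r}\ge\mu$. Condition 5 follows from Lemma 5(c).

Reveal $\mathcal C$, all the codewords and all the auxiliary signs, and average the hypotheses over $j$. The resulting law has density

$$L_i=\frac QN\sum_{j=1}^N1\{\eta'_i=\eta_j\}$$

with respect to $P_0$, and $E_0L_i^2\le1+Q/N$. By (S.8), the average probability of identifying $i$ is at most $(1/N+Q/N^2)^{1/2}$, which tends to zero.

Projections corresponding to different $i$ have squared Frobenius distance 2, so any loss below $1/2$ identifies $i$. Hence $\mathcal R\ge1/2$ for large $n$. ∎
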